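\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Compressed Coded Distributed Computing without Coding across Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $J$ MapReduce jobs whose outputs are sums of intermediate values, run on $K$ nodes that each store a fraction $\mu=r/K$ of the data, where $r\in\{1,\ldots,K-1\}$. Li, Maddah-Ali, and Avestimehr showed that the communication load $(1-\mu)(r+1)/r$ is achievable when $J$ is a multiple of $\binom{K}{r+1}$. Their proof, like a later one based on resolvable designs, codes across different jobs. We give a shorter proof, in the same model and under the same convention that files and packets split evenly. Each job is shuffled on its own, by $K-r$ uses of one elementary gradient code. The only condition on the number of jobs is that $K$ divides $(r+1)J$. This covers every case of the original theorem, and lowers the number of jobs needed to $K/\gcd(K,r+1)$.
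\end{abstract}

\section{Introduction}
Two standard techniques reduce the traffic in the Shuffle phase of MapReduce. When only a sum of intermediate values is needed, a sender can add its values before transmitting them~\cite{DG}. When each file is mapped at several nodes, one coded packet can serve several receivers, as in coded distributed computing (CDC)~\cite{CDC}.

Li, Maddah-Ali, and Avestimehr~\cite{LMA} combined the two in their \emph{compressed CDC} scheme (see also the journal version~\cite{ELMA}). For $K$ nodes with storage fraction $\mu=r/K$, their main theorem gives the load $(1-\mu)(r+1)/r$. The proof places one job on every subset of $r+1$ nodes, and shuffles in two stages. The first serves the nodes that store part of a job. The second serves the remaining nodes: for every subset and every node outside it, packets from $r+1$ neighboring jobs are coded together. One then checks that the partial sums delivered in the different subsets add up to the required outputs.

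Konstantinidis and Ramamoorthy~\cite{CAMR,KR} obtained the same load with $(K/(r+1))^r$ jobs, when $r+1$ divides $K$. Their scheme, CAMR, uses a resolvable design and has three stages. It also codes across jobs.

In this paper we show that this coupling between jobs can be removed. A node that stores nothing of a job does not need its $r+1$ partial sums one by one. It needs only their total, and a gradient code delivers the total at the same cost, using that job alone. One more use of the same code serves all the nodes that do store part of the job. The proof thus consists of a single XOR identity, applied $K-r$ times per job. It needs no family of subsets, no design, and no matching of packets between jobs. Since the jobs now share only storage space, it is enough that $K$ divides $(r+1)J$.

\subsection*{Other Related Work}
Gradient coding was introduced by Tandon et al.~\cite{TLDK}. The code we use (Lemma~\ref{lem:sum}) is a binary form of a special case of the communication-efficient gradient codes of Ye and Abbe~\cite[Theorem~1]{YA}, namely $r+1$ workers, $r$ of $r+1$ data parts per worker, and no stragglers. Their general construction uses polynomials over the reals, and their three-worker example~\cite[Fig.~1(c)]{YA} is, up to signs and labels, our formula for $r=2$. Serving several nodes with the sum of their missing packets is the multicasting idea of coded caching~\cite{MN}. The layout of a job on $r+1$ nodes is taken from~\cite{LMA}. Our contribution is the observation that this one code can carry out the whole Shuffle phase. The proof does not rely on any of these works.

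\section{Motivating Example}\label{sec:example}
We use the parameters of the running example of~\cite{LMA}. There are $4$ nodes and $4$ jobs. Each job has $6$ files and $4$ output functions, and Node~$q$ wants the sum $v_{q,1}+\cdots+v_{q,6}$ of six $T$-bit intermediate values. Addition is bit-wise XOR.

Consider one job. Nodes 1, 2, and 3 store all of its files except $\{5,6\}$, $\{1,2\}$, and $\{3,4\}$ respectively, and Node~4 stores none. Put
\[
a_q=v_{q,5}+v_{q,6},\quad b_q=v_{q,1}+v_{q,2},\quad c_q=v_{q,3}+v_{q,4}.
\]

\subsubsection{Serving Node 4}
Write $(a,b,c)=(a_4,b_4,c_4)$, and let $x[1],x[2]$ denote the halves of a packet $x$. The broadcasts are
\begin{align*}
\text{Node 1:}\quad y_0&=b[1]+c[2],\\
\text{Node 2:}\quad y_1&=a[1]+c[1]+c[2],\\
\text{Node 3:}\quad y_2&=a[2]+b[2]+b[1].
\end{align*}
Each sender uses only packets that it has, and $y_0+y_1$ and $y_0+y_2$ are the two halves of $a+b+c$.

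\subsubsection{Serving Nodes 1, 2, and 3}
Repeat the broadcasts with $(a,b,c)=(a_1,b_2,c_3)$. Each of the three nodes learns $a_1+b_2+c_3$ and already knows two of the terms. The remaining term is the one it was missing.

The job costs $3T$ bits, or $\frac34T$ per output function. Letting a different node play the role of Node~4 in each job, every node stores half of all files. This matches the storage $\frac12$ and the load $\frac34$ obtained in~\cite{LMA}.

\section{Problem Formulation and Main Results}
The model is that of~\cite{LMA}. There are $J$ jobs, each with its own $N$ input files and $Q$ output functions. Within a job, file $n$ determines intermediate values $v_{1,n},\ldots,v_{Q,n}\in\mathbb{F}_{2^T}$, and the outputs are
\begin{equation}
\phi_q=v_{q,1}+\cdots+v_{q,N},\qquad q=1,\ldots,Q.
\end{equation}
We identify $\mathbb{F}_{2^T}$ with $\mathbb{F}_2^T$ through a basis, so that addition is bit-wise XOR.

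\subsection{Network model}
The cluster has $K$ nodes, where $K\mid Q$ and $K\le N$, and every broadcast reaches all nodes without error. A file placement is valid if each node stores at most $\mu JN$ of the $JN$ files, and each file is stored somewhere.

\subsection{Distributed computing model}
For each job, the output functions are partitioned into sets $\mathcal{S}_1,\ldots,\mathcal{S}_K$ of size $Q/K$.

\noindent{\bf Map phase.} Each node computes the intermediate values of the files it stores.

\noindent{\bf Shuffle phase.} Node~$k$ broadcasts a message of $\ell_k$ bits that depends only on its own Map results.

\noindent{\bf Reduce phase.} From the broadcasts and its own Map results, Node~$k$ must recover $\phi_q$ for all $q\in\mathcal{S}_k$, in every job.

\begin{definition}[Communication Load]
The load of a scheme is $L=(\ell_1+\cdots+\ell_K)/(JQT)$.
\end{definition}

Write $r=\mu K$, and let $W=QT/K$ be the number of output bits that one node needs from one job. The scheme of~\cite{LMA} splits the files of a job into $r+1$ equal batches, and $W$-bit packets into $r$ equal segments. It therefore presupposes
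\begin{equation}\label{eq:even}
(r+1)\mid N\qquad\text{and}\qquad r\mid W.
\end{equation}
We adopt the same convention. The appendix explains what happens without it.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $r=\mu K\in\{1,\ldots,K-1\}$, and assume~\eqref{eq:even}. If $K$ divides $(r+1)J$, then the communication load
\begin{equation}\label{eq:load}
L=\frac{(1-\mu)(\mu K+1)}{\mu K}
\end{equation}
is achievable, by a scheme in which every coded packet involves only one job. In particular, it is achievable for $J=\gamma\binom{K}{\mu K+1}$, for every $\gamma\in\mathbb{N}$.
\end{theorem}

The last sentence is the achievability result of~\cite[Theorem~1]{LMA}. It follows from the first part because $(r+1)\binom{K}{r+1}=K\binom{K-1}{r}$. The proof is given in Section~\ref{sec:scheme}.

\begin{remark}
In~\cite{LMA} the theorem is worded as the load of the scheme constructed there. We reach exactly that load with different multicast packets. Our Shuffle phase works with any assignment of jobs to sets of $r+1$ nodes that uses all nodes equally often. For $J=\gamma\binom{K}{r+1}$, one may therefore keep the file placement of~\cite{LMA} unchanged. \hfill$\square$
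\end{remark}

\begin{remark}
The smallest $J$ allowed by Theorem~\ref{thm:main} is $K/\gcd(K,r+1)$. For $K=100$ and $r=3$ this is $25$ jobs, against $15{,}625$ for CAMR and $3{,}921{,}225$ for~\cite{LMA}. On the other hand, the earlier schemes also apply to aggregations such as the maximum, whereas our code uses the fact that the aggregation is a sum. \hfill$\square$
\end{remark}

\begin{remark}\label{rem:notopt}
The load~\eqref{eq:load} is not always the minimum in this model. If $K\mid J$, one can store each job in full on $r$ nodes, with $\mu J$ jobs per node. One of these nodes then sends the other $K-r$ nodes their outputs, for a load of $1-\mu$. This does not replace the proof below: for $r=K-1$ and $J=1$, for instance, no node can store a whole job. \hfill$\square$
\end{remark}

\section{Description of the scheme}\label{sec:scheme}
This section contains the complete proof of Theorem~\ref{thm:main}.

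\subsection{File placement}
Assign job $j$ to the nodes $(j-1)(r+1)+1,\ldots,j(r+1)$, with indices taken modulo $K$, and call them the \emph{owners} of the job. They are distinct, since $r+1\le K$. As $j$ runs from $1$ to $J$, these lists go around the $K$ nodes exactly $(r+1)J/K$ times, so each node owns that many jobs.

For each job, name its owners $u_0,\ldots,u_r$, and divide its files into equal batches $\mathcal{B}_0,\ldots,\mathcal{B}_r$. Owner $u_t$ stores every batch except $\mathcal{B}_t$. Each file is then stored on $r\ge1$ nodes, and each node stores
\[
\frac{(r+1)J}{K}\cdot\frac{rN}{r+1}=\mu JN
\]
files. Hence the placement is valid.

\subsection{Coded computing}
All transmissions use the following code.

\begin{lemma}\label{lem:sum}
Let $x_0,\ldots,x_r\in\mathbb{F}_2^W$, where $r\mid W$. Suppose that, for $t=0,\ldots,r$, Node~$u_t$ knows every $x_i$ with $i\ne t$. Then each of these nodes can broadcast $W/r$ bits so that the broadcasts alone determine $s=x_0+\cdots+x_r$.
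\end{lemma}

\begin{proof}
Cut every packet $x$ into equal segments $x[1],\ldots,x[r]$. Node~$u_0$ broadcasts
\[
y_0=x_1[1]+x_2[2]+\cdots+x_r[r],
\]
which does not involve $x_0$. For $t=1,\ldots,r$, Node~$u_t$ broadcasts
\[
y_t=s[t]+y_0.
\]
It can compute this from its own packets: $x_t$ enters each of $s[t]$ and $y_0$ only through the term $x_t[t]$, and the two copies cancel. Every node then obtains $s[t]=y_t+y_0$ for $t=1,\ldots,r$.
\end{proof}

Now fix a job. For each node $k$ and each batch $\mathcal{B}_i$, define the pre-combined packet
\[
V_{k,i}=\Big(\sum_{n\in\mathcal{B}_i}v_{q,n}\Big)_{q\in\mathcal{S}_k}\in\mathbb{F}_2^W.
\]
Node~$k$ wants $V_{k,0}+\cdots+V_{k,r}$. After the Map phase, owner $u_t$ knows $V_{k,i}$ for all $k$ and all $i\ne t$. Thus Lemma~\ref{lem:sum} applies to both of the following choices of packets.
\begin{itemize}
\item For each of the $K-r-1$ nodes $k$ that are not owners, take $x_i=V_{k,i}$. The sum is exactly what Node~$k$ wants.
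\item Once more, take $x_i=V_{u_i,i}$. Owner $u_t$ removes from the sum the terms with $i\ne t$, which it knows. This leaves $V_{u_t,t}$, the only packet it was missing.
\end{itemize}

Every node has now computed its outputs for this job. We used the lemma $K-r$ times, at $(r+1)W/r$ bits each. Treating all $J$ jobs in this way, with each node concatenating its broadcasts into one message, gives
\[
L=\frac{J(K-r)(r+1)W/r}{JQT}=\frac{(1-\mu)(\mu K+1)}{\mu K},
\]
since $W=QT/K$ and $r=\mu K$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\section{Conclusion}
The load of compressed CDC follows from one gradient code, applied to each job separately. Multiple jobs are needed only to fill the storage of the nodes evenly, and the condition $K\mid(r+1)J$ suffices for that. By Remark~\ref{rem:notopt}, a smaller load is possible when $K\mid J$. We have not determined the minimum load for a given number of jobs.

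\appendix[Uneven Splits]
This appendix is not needed for Theorem~\ref{thm:main}. We keep the assumptions $r\in\{1,\ldots,K-1\}$ and $K\mid(r+1)J$, and relax~\eqref{eq:even}.

If $r\nmid W$, pad each packet with zeros to $r\lceil W/r\rceil$ bits. This multiplies the load by a factor smaller than $1+r/W$, which tends to $1$ as $T$ grows.

The condition $(r+1)\mid N$ can be dropped at no cost whenever the storage size $\mu JN$ is an integer. We use the following form of the integral flow theorem~\cite{FF}: if a bipartite graph has nonnegative edge weights whose sum at every vertex is an integer, then it has nonnegative integer edge weights with the same sums.

Join each job to its owners, and give every edge the weight $N/(r+1)$. With $d=(r+1)J/K$, the sums are $N$ at each job and $JN/K=dN-\mu JN$ at each node, so they are integers. Take integer weights with these sums, and let the weight between a job and its owner $u_t$ be the size of that job's batch $\mathcal{B}_t$. Each node then stores $dN-JN/K=\mu JN$ files. The Shuffle phase does not depend on the batch sizes, with an empty batch contributing zero packets, so the load is unchanged.

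\end{document}
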